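# Exact Recovery of Typical Binary Shapes from a Near-Minimal Number of Uniform Samples under Wide Gaussian Blur

Claude

*Autonomous unpublished manuscript*

***Abstract*—A binary shape on an $n\times n$ grid carries far fewer than $n^2$ bits, and one would like to recover it from correspondingly few blurred samples. Known guarantees of this kind for convex programs require random measurements or a parametric boundary. We show that uniform samples are nearly optimal for typical shapes. The shape is the region under a simple random walk, or under a Gaussian (Riemann–Liouville) curve of smoothness $H\ge1/2$. Its image carries about $\mathcal E$ bits, where $\mathcal E=n$ for the walk and for $H\le1$, and $\mathcal E=n^{2/(H+1)}$ for $H\ge1$. Let the blur be Gaussian, with variance between $2nR$ and $n^2$, where $R$ is the sampling stride. We prove that, with probability tending to one, $n^{\varepsilon}\mathcal E$ noiseless uniform samples leave the true image as the only consistent image with values in $[0,1]$. No fixed set of $n^{-\varepsilon}\mathcal E$ linear measurements does so. For the walk and for $1\le H\le2$, we also find the cost in precision: with $N\times N$ samples, $n^\varepsilon\sqrt{\mathcal E}\le N\le\mathcal E$, and the best blur width, the logarithm of the noise amplification is $\mathcal E/N$ up to a factor $n^{O(\varepsilon)}$. The recovery results follow from a deterministic guarantee for images whose boundaries do not follow low-degree algebraic curves.**

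***Index Terms*—Binary shape, convex relaxation, polynomial partitioning, uniform sampling.**

## I. Introduction

Printed characters, silhouettes and segmented scans are images with only two levels. A camera blurs such an image and then samples it on a coarse uniform grid. The basic question is how coarse that grid can be if a convex program is to return the high-resolution image exactly.

Razavikia, Amini and Daei [1] minimize a Hankel nuclear norm over the images with values in $[0,1]$ that match the samples. For an image with an $r$-sparse gradient, they guarantee recovery from $\mathcal O(r\log^4n)$ samples, up to factors that depend on the image and the kernel. Their experiments use uniform samples, but their theorem needs random locations. The guarantee of [2], for Fourier data, also uses random sampling.

Uniform samples are understood for parametric shapes. Following the theory of finite rate of innovation (FRI) [3], the works [4], [5] recover shapes bounded by the zero set of an algebraic or trigonometric polynomial of degree $D$ from $\mathcal O(D^2)$ moments or Fourier coefficients. They do not determine the degree that a nonparametric shape needs. For nonparametric shapes, [6] gives a condition under which total variation minimization returns a consistent shape of least perimeter. The local schemes of [7] approximate a $C^H$ boundary with error $\mathcal O(N^{-H})$ from $N\times N$ cell averages.

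The closest work is that of Mao [8]. He showed that the constraint $0\le\boldsymbol X\le1$ alone recovers a one-dimensional binary signal from about as many low frequencies as it has jumps. For two-dimensional shapes he gave a necessary condition, in terms of crossings with lines, and noted that it is not sufficient. Uniqueness among binary images, which is a non-convex problem, is studied in [9].

### A. Contributions

For the constraints alone, no bound near $r$ holds for all shapes: a zigzag edge with $r\asymp n$ needs $n^2$ uniform samples (Remark 2). We show that such shapes are exceptional.

1. Theorem 1 is a deterministic guarantee for uniform samples under a wide Gaussian blur. Its coherence parameters count the pieces of the boundary that one low-degree curve can visit.
2. Theorem 2 applies it to random boundaries. Under the same blur, almost every boundary with steps $\pm1$ is recovered from $r^{1+\varepsilon}$ uniform samples. A random boundary of smoothness $H>1$ needs only $n^{2/(H+1)+\varepsilon}$ samples, polynomially fewer than its gradient sparsity.
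3. Theorem 3 shows that no fixed linear measurement scheme determines the image with a smaller exponent. Theorems 2 and 3 also give the sharp trade-off between sampling rate and noise amplification, for the walk and for $1\le H\le2$.
4. Corollary 1 shows that the algebraic FRI model of degree $D$ fits a random shape of smoothness $H\ge1/2$ with area error $D^{-2H+\varepsilon}$. This is twice the worst-case exponent.

To our knowledge, no earlier guarantee for convex recovery of nonparametric shapes from uniform samples comes near the information content of the image.

The proof encodes a hierarchical partition of the plane in a single polynomial. Polynomial partitioning is due to Guth and Katz [10]. Its recursive use, and the separate treatment of objects that meet a wall, follow [11], [12]. We also use Newman's approximation of the sign function [13], the method of combining such approximations in [14], and Forster's isotropic position [15].

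### B. Notation

Bold letters denote matrices, and $[n]=\{1,\dots,n\}$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. For a polynomial, $\|\cdot\|_1$ is the sum of the absolute values of its coefficients. A *curve of degree at most $d$* is the real zero set of a nonzero bivariate polynomial of degree at most $d$. The symbol $\widetilde{\mathcal O}$ hides a power of $\log n$. Constants $C,c>0$ and hidden exponents may depend on the parameters declared fixed, and $n$ is large in terms of those parameters.

### C. Organization of the paper

Section II describes the images and the measurements. Section III reduces recovery to the construction of a polynomial with prescribed signs. Section IV states the guarantees, and Section V concludes. The longer proofs are in the appendices.

## II. Shape Images and Measurement Procedure

### A. Shape Images

An image is a matrix $\boldsymbol I\in\{0,1\}^{n\times n}$. Its *pixels* are the points $z=(a,b)\in[n]^2$, and we write $\chi(z)=2I[z]-1$.

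Our random images are regions under a graph: $I[a,b]=1$ if and only if $b\le F(a)$. We use two models for $F:[0,n]\to\mathbb R$.

**Walk model.** Let $F(a)=n/2+\xi_1+\dots+\xi_a$, interpolated linearly, where the $\xi_i$ are independent uniform signs. We assign this model $H=1/2$.

**Gaussian model.** For fixed $H\ge1/2$, let
$$F(x)=\frac n2+U+nf(x/n),\qquad f(x)=\int_0^x(x-s)^{H-1/2}\,dB(s).\tag{1}$$
Here $B$ is Brownian motion and $U$ is an independent offset, uniform on $[0,1]$. The Riemann–Liouville process $f$ is a standard prior for functions of smoothness $H$. Almost surely $f\in C^{H'}[0,1]$ for every $H'<H$ [16].

In both models we put
$$\mathcal E=\min\{n,\;n^{2/(H+1)}\}.\tag{2}$$

### B. Uniform Blurred Samples

Let $\varphi(x)=e^{-x^2/(2\sigma^2)}$, without truncation, where $0<\sigma\le n$ throughout. For a stride $R\in[n]$ and $N=\lfloor n/R\rfloor$, we observe the $N^2$ values
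$$\mathcal A(\boldsymbol I)_{ij}=\sum_{a,b}I[a,b]\,\varphi(a-iR)\,\varphi(b-jR),\qquad i,j\in[N].\tag{3}$$
This is the separable model of [1] with uniform downsampling. The width of the blur enters through
$$W=\min\Big\{\frac{\sigma^2}{2R},\,n\Big\},\qquad Q=\frac WR.\tag{4}$$
We call the blur *wide* if $\sigma^2\ge2nR$. Then $W=n$ and $N\le Q\le2N$.

## III. Recovery From Blurred Samples

Suppose that the data satisfy $\|\boldsymbol Y-\mathcal A(\boldsymbol I)\|_{\rm F}\le\eta$. The programs in [1] minimize a Hankel nuclear norm over the convex set
$$\{\boldsymbol X\in[0,1]^{n\times n}:\ \|\mathcal A(\boldsymbol X)-\boldsymbol Y\|_{\rm F}\le\eta\}.\tag{5}$$
We control every point of this set, so our guarantees hold for any objective.

**Definition 1.** The image $\boldsymbol I$ is *determined* by a linear map $\mathcal A$ if it is the only $\boldsymbol X\in[0,1]^{n\times n}$ with $\mathcal A(\boldsymbol X)=\mathcal A(\boldsymbol I)$. It is *$\Gamma$-stable* if
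$$\|\boldsymbol X-\boldsymbol I\|_1\le\Gamma\,\|\mathcal A(\boldsymbol X-\boldsymbol I)\|_\infty\quad\text{for all }\boldsymbol X\in[0,1]^{n\times n}.$$

For a $\Gamma$-stable image, every point of (5) is within $2\Gamma\eta$ of $\boldsymbol I$. Recovery is exact for $\eta=0$, and exact after rounding for $\eta<1/(4\Gamma)$. The first lemma is a quantitative form of [8, Theorem II.3].

**Lemma 1.** *For any linear $\mathcal A$, the image is $\Gamma$-stable if and only if some $\boldsymbol c$ with $\|\boldsymbol c\|_1\le\Gamma$ satisfies $\chi\cdot\mathcal A^*\boldsymbol c\ge1$ at all pixels. It is determined if and only if it is $\Gamma$-stable for some $\Gamma$.*

*Proof.* The differences $\boldsymbol I-\boldsymbol X$ are exactly the arrays $\chi h$ with $0\le h\le1$. Hence the best value of $1/\Gamma$ is the minimum of $\|\mathcal A(\chi h)\|_\infty$ over probability vectors $h$. This minimum is positive exactly when the image is determined. By the minimax theorem it equals $\max_{\|\boldsymbol c\|_1\le1}\min_z\chi(z)\,\mathcal A^*\boldsymbol c(z)$. ∎

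A coloring $\chi:\mathcal P\to\{\pm1\}$ of a set $\mathcal P\subset[0,n]^2$ is *represented with size $D\ge1$* if there is a polynomial $P$ with
$$\deg P\le D,\qquad\|P\|_1\le e^D,\qquad\chi(z)P(z/n)\ge e^{-D}\quad(z\in\mathcal P).$$

**Lemma 2.** *Suppose that, for every pixel $z_0$, the image is represented with size $D$ on the pixels within $\ell_\infty$-distance $W$ of $z_0$. If $Q\ge CD\log n$ for a suitable absolute constant $C$, then $\boldsymbol I$ is $e^Q$-stable for (3).*

## IV. Theoretical Guarantee

We first describe an image at several scales. Fix $\beta,J\ge1$ and $0<\theta<1$. A *test* is an inequality $g>0$, where $g$ is a polynomial of degree at most $\beta$.

**Definition 2.** (*Region tree*) A region tree of width $K\le n^\beta$ for a colored set $\mathcal P\subset[0,n]^2$ is a rooted tree with depth at most $J$, at most $n^\beta$ nodes, and at most $K$ children per node, with the following properties.

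- Each node $v$ has a connected region $\Omega_v\subset[-n^\beta,n^\beta]^2$. It contains a disc of radius $n^{-\beta}$ and is a Boolean combination of at most $\beta$ tests.
- The root region contains $\mathcal P$, and the regions of siblings are disjoint.
- A point of $\mathcal P$ *reaches* $v$ if it lies in the regions of $v$ and of all its ancestors. On the points that reach $v$ but none of its children, the color is a Boolean function of at most $K$ tests.

**Definition 3.** (*Coherence*) Let $r_j\ge1$ bound the number of nodes at depth $j$. Let $\lambda_j\ge1$ bound the number of children of any one node at depth $j-1$ whose regions meet a single curve of degree at most $n^\theta$. Set
$$\Delta=K\max_{1\le j\le J}\sqrt{r_j}\;\lambda_j\lambda_{j+1}\cdots\lambda_J.\tag{6}$$

**Theorem 1.** *There is $C=C(\beta,J,\theta)$ with the following property. Let $n\ge C$, let $\boldsymbol I$ have a region tree, and let the blur be wide. If $N\ge\Delta\log^Cn$, then $\boldsymbol I$ is determined by its $N\times N$ uniform samples and is $e^{2N}$-stable.*

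**Remark 1.** Every image has a region tree. Divide the frame repeatedly into $K\approx n^{2/J}$ squares, and keep those that contain both colors. Then $r_j\le r$, the number of adjacent pixel pairs with different colors. If $\lambda_j\le n^{1/J^2}\sqrt{r_j/r_{j-1}}$ for $j\ge2$, Theorem 1 gives recovery from $r\,n^{\mathcal O(1/J)}$ uniform samples. No smoothness or topological assumption is involved.

**Theorem 2.** *Fix one of the random models and $\varepsilon>0$. Assume that*
$$Q\ge n^\varepsilon\qquad\text{and}\qquad NQ\ge n^\varepsilon\mathcal E.\tag{7}$$
*If $H>2$, assume also that the blur is wide. Then $\boldsymbol I$ is $e^Q$-stable with probability tending to one as $n\to\infty$.*

*In particular, under a wide blur, $N^2\ge n^\varepsilon\mathcal E$ uniform samples determine $\boldsymbol I$ with probability tending to one.*

**Theorem 3.** *Fix one of the random models and $\varepsilon>0$.*

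*(a) Let $\mathcal A$ be any linear map with at most $n^{-\varepsilon}\mathcal E$ real outputs, chosen independently of $\boldsymbol I$. The probability that $\mathcal A$ determines $\boldsymbol I$ tends to zero.*

*(b) Consider the walk model, or the Gaussian model with $H\ge1$, and the samples (3). If $\Lambda\ge\log n$ and $N\Lambda\le n^{-\varepsilon}\mathcal E$, the probability that $\boldsymbol I$ is $e^\Lambda$-stable tends to zero.*

**Remark 2.** Typical and worst-case shapes behave very differently. For the walk with steps $+1,-1,+1,\dots$, one row of pixels changes color $n-1$ times. On that row, $\mathcal A^*\boldsymbol c$ is a Gaussian times a sum of $N$ real exponentials, so it changes sign at most $N-1$ times. By Lemma 1 this image needs $n^2$ samples. Almost all of the $2^n$ walks need only $n^{1+\varepsilon}$.

**Remark 3.** Consider the walk or $1\le H\le2$, and let $n^\varepsilon\sqrt{\mathcal E}\le N\le\mathcal E$. Choosing $\sigma$ so that $Q=n^\varepsilon\mathcal E/N$ gives noise amplification at most $\exp(n^\varepsilon\mathcal E/N)$. No $\sigma$ gives $\exp(n^{-\varepsilon}\mathcal E/N)$, as long as this exponent is at least $\log n$. Thus exponentially high precision is unavoidable at the minimal rate, and denser sampling reduces it at a known rate. Theorem 3 concerns the feasible set; it does not exclude that a particular objective selects $\boldsymbol I$ from a larger set.

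**Corollary 1.** *Let $f$ be as in (1), with $H\ge1/2$, and let $S=\{(x,y)\in[0,1]^2:y\le\frac12+f(x)\}$. For every $\varepsilon>0$, with probability tending to one as $D\to\infty$, there is a polynomial $P$ of degree at most $D$ such that $\{P>0\}\cap[0,1]^2$ differs from $S$ in area at most $D^{-2H+\varepsilon}$.*

Over a Hölder ball of order $H$, the error can be as large as $cD^{-H}$. To see this, take the boundary $\frac12+T^{-H}\sin Tx$ with $T$ a large multiple of $D$, and note that $P$ changes sign at most $D$ times on each horizontal line.

## V. Conclusion

Under a wide Gaussian blur, uniform samples determine typical shapes in our random models at the same exponent as the best linear measurements. The randomness that earlier guarantees place in the sampler can therefore be supplied by the boundary. The results are asymptotic and use the tails of the Gaussian. We have not treated compactly supported kernels, narrow blurs when $H>2$, or the reduction of $n^\varepsilon$ to a power of $\log n$.

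## Appendix A: Proof of Lemma 2

Fix $z_0=(a_0,b_0)$ and its polynomial $P$. Call the square of half-side $W$ about $z_0$ the *window*. Put
$$\kappa=\frac{2WR}{\sigma^2}\in[1/n,1],\qquad\xi=\frac{x-a_0}{2W},\qquad\zeta=\frac{e^{\kappa\xi}-1}{\kappa},$$
and define $\zeta'$ from $y$ in the same way. On the window, $|\zeta|,|\zeta'|\le0.65$.

For complex $|\zeta|\le0.9$, the function $\xi=\kappa^{-1}\log(1+\kappa\zeta)$ is holomorphic and $|x/n|\le6$. Thus $P(z/n)$ is a holomorphic function of $(\zeta,\zeta')$ bounded by $(6e)^D$. Let $T$ be its Taylor polynomial of degree less than $L=\lceil C_0D\rceil$ in each variable. For large $C_0$, Cauchy's estimates give an error at most $e^{-D}/2$ on the window, and $\|T\|_1\le e^{\mathcal O(D)}$.

Since $L\le Q/2\le N$, there are consecutive sample positions $x_0<\dots<x_{L-1}$ within $LR$ of $a_0$. They satisfy $\varphi(a_0-x_i)\ge e^{-L}$ and
$$\varphi(x-x_0)(1+\kappa\zeta)^i=\frac{\varphi(a_0-x_0)}{\varphi(a_0-x_i)}\,\varphi(x-x_i).$$
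Choose $y_0,\dots,y_{L-1}$ likewise. It follows that
$$p_{z_0}=\varphi(x-x_0)\,\varphi(y-y_0)\,T(\zeta,\zeta')$$
is a combination of the kernels $\varphi(x-x_i)\varphi(y-y_j)$ with coefficient norm $e^{\mathcal O(D\log n)}$. It has the correct sign at all pixels of the window, and modulus at least $e^{-\mathcal O(D)}$ at $z_0$.

If $W=n$, the window contains every pixel. Otherwise, outside the window each of these kernels is at most $\varphi(W/2)=e^{-Q/16}$. Hence $p=\sum_{z_0}p_{z_0}$ satisfies
$$\chi p\ge e^{-\mathcal O(D)}-n^2e^{\mathcal O(D\log n)-Q/16}\ge e^{-\mathcal O(D)}$$
at every pixel. Rescaling $p$ and applying Lemma 1 gives $\Gamma=e^{\mathcal O(D\log n)}\le e^Q$. ∎

## Appendix B: Proof of Theorem 1

Divide the coordinates by $n^\beta$, so that all regions lie in $\square=[-1,1]^2$.

### A. Selectors

A *selector of size $D\ge1$* is a finite family $(A_v)$ of polynomials of degree at most $D$, nonnegative on $\square$, such that
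$$\sum_v\|A_v\|_1\le e^D,\qquad\sum_vA_v\ge e^{-D}\ \text{ on }\square.$$
We regard it as a random procedure that, at $z$, outputs the label $v$ with probability $A_v(z)/\sum_uA_u(z)$. An outcome occurs *reliably* if it fails with probability at most $e^{-c\log^2n}$. Any $n^{\mathcal O(1)}$ reliable outcomes occur together reliably. We use four operations.

**(S1) Merging.** Applying a function to the output amounts to adding polynomials. The size does not increase.

**(S2) Independent runs.** The family $(A_vB_u)$ runs two selectors independently. The sizes add.

**(S3) Branching.** Let $(A_v)$ have size $D$ and $n^{\mathcal O(1)}$ labels. For each $v$, let $(B^v_u)_u$ be a selector of size $D'$. With $k=\lceil(2D'+\log^2n)/\log2\rceil$, the family $(A_v^kB^v_u)$ is a selector of size $\widetilde{\mathcal O}(DD')$. Given its first label $v$, its second label is distributed as the output of $B^v$. If $A_v(z)\le A_{v'}(z)/2$ for some $v'$, the first label equals $v$ with probability at most $2^{-k}e^{2D'}\le e^{-\log^2n}$.

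**(S4) Tests.** Let $\deg g\le\beta$ and $\|g\|_1\le1$. A selector of size $\widetilde{\mathcal O}(1)$ reliably outputs the sign of $g$ wherever $|g|\ge n^{-C}$. Following [13], take the pair $(G(g),G(-g))$, where
$$G(u)=\prod_{i=0}^{\lceil C\log_2n\rceil}(u+2^{-i})^{2\lceil\log^2n\rceil}.$$
For $n^{-C}\le u\le1$, we have $u+2^{-i}\ge|u-2^{-i}|$ for every $i$, and $u+2^{-i}\ge3|u-2^{-i}|$ for some $i$. This gives reliability. The size bound uses $\max\{G(u),G(-u)\}\ge G(0)$.

### B. A Partition Lemma

**Lemma 3.** *Let $\Omega_1,\dots,\Omega_r\subset\square$ be connected sets, each containing a disc of radius $n^{-\mathcal O(1)}$, with $r\le n^{\mathcal O(1)}$. There are a selector of size $\widetilde{\mathcal O}(\sqrt r)$ with $n^{\mathcal O(1)}$ labels, a set $\mathcal G\subset[r]$ with $|\mathcal G|\ge cr$, and labels $u(i)$ for $i\in\mathcal G$, such that:*

1. *the selector reliably outputs $u(i)$ at every point of $\Omega_i$;*
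2. *all sets with the same label meet one curve of degree at most $n^\theta$.*

*Proof.* Let $\mu$ be the average of the uniform probability measures on the discs. Its density is at most $n^{\mathcal O(1)}$. Put $t=\lfloor n^{\theta/2}\rfloor$, and let $h=\mathcal O(1)$ be the least integer with $(t^2/10)^h\ge100r$. We use the Remez inequality [17]: if $\deg q\le t$, $\|q\|_1=1$ and $0<a<1$, then
$$\operatorname{area}\{z\in\square:|q(z)|\le(a/C)^t\}\le a.\tag{8}$$

*Splitting a cell.* Let $V\subset\square$ have positive mass, and put $\nu=\mu(\cdot\mid V)$. Let $\boldsymbol v(z)$ list the $m\ge t^2/2$ monomials of degree at most $t$. Minimize $\int\log|\boldsymbol M\boldsymbol v|\,d\nu$ over matrices with $\det\boldsymbol M=1$. A minimizer exists, since (8), applied to the largest row, shows that the integral tends to infinity with $\|\boldsymbol M\|$. For $\boldsymbol e=\boldsymbol M\boldsymbol v/|\boldsymbol M\boldsymbol v|$, the first-order condition is the isotropy relation [15]
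$$\int\boldsymbol e\boldsymbol e^{\rm T}d\nu=\mathbf{id}/m.$$
By Markov's inequality, independent $z,z'\sim\nu$ satisfy $|\langle\boldsymbol e(z),\boldsymbol e(z')\rangle|>1/2$ with probability at most $4/m$.

Let $s=\lceil C\log n\rceil$. For $i\in[s]$ and $b\in\{0,1\}$, put $p_{ib}=\langle\boldsymbol g_{ib},\boldsymbol M\boldsymbol v\rangle$, where the $\boldsymbol g_{ib}$ are independent standard Gaussian vectors. Scale each pair by a common factor so that its larger coefficient norm is one. Put
$$q_{ib}=p_{ib}^2+\tau,\qquad\tau=n^{-C_1t},\qquad\gamma=1/\log^2n.$$
The *children* of $V$ are the disjoint sets
$$V_{\boldsymbol b}=\{z\in V:\ q_{i,b_i}>(1+\gamma)\,q_{i,1-b_i}\text{ for all }i\},\qquad\boldsymbol b\in\{0,1\}^s.$$
The *wall* of $V$ is the union of the sets $\{q_{ib}=(1+\gamma)q_{i,1-b}\}$. Almost surely it is a curve of degree at most $4st\le n^\theta$.

Suppose that $|\langle\boldsymbol e(z),\boldsymbol e(z')\rangle|\le1/2$. The Gaussian values at $z$ and $z'$ are then uniformly nondegenerate. So the same member of a pair has the larger modulus at both points with probability at most an absolute constant $c_0<1$. Choosing $s$ with $c_0^s\le1/m$ gives
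$$\mathbb E\sum_{\boldsymbol b}\mu(V_{\boldsymbol b})^2\le\frac5m\,\mu(V)^2.\tag{9}$$

A point of $V$ lies in no child only if, for some $i$, one of two things happens. Either $p_{i0}^2$ and $p_{i1}^2$ are within a factor $1+2\gamma$ of each other, or both are below $3\tau$. The first event has probability $\mathcal O(\gamma)$, because $p_{i0}(z)/p_{i1}(z)$ is a standard Cauchy variable. By (8), the second occurs on a set whose mass is below any prescribed negative power of $n$, once $C_1$ is large.

*Iterating.* Starting from $\square$, split all cells of positive mass, down to depth $h$. There are $n^{\mathcal O(1)}$ cells. The expected mass outside the cells of depth $h$ is $\mathcal O(hs\gamma)+o(1)=o(1)$. By (9), the expected sum of their squared masses is at most $1/(100r)$. Fix an outcome in which these two quantities are at most $1/4$ and $1/(4r)$.

At most $r/4$ of the sets $\Omega_i$ miss all cells of depth $h$. A cell containing $k$ of the sets has mass at least $k/r$, so at most $r/4$ sets lie inside cells of depth $h$. For any other $\Omega_i$, let $V$ be the deepest cell containing it. Then $\Omega_i$ meets a child of $V$ without lying inside it. Being connected, it meets the wall of $V$.

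For at least $r/(2h)$ indices, this cell has the same depth $d<h$. Let $\mathcal G$ consist of these indices, and let $u(i)$ be the cell.

*The selector.* Run the pairs $(q_{i0}^k,q_{i1}^k)$ independently, with $k=\lceil\log^4n\rceil$. This selector has size $\widetilde{\mathcal O}(t)$ and reliably outputs $\boldsymbol b$ on $V_{\boldsymbol b}$. Repeated use of (S3) identifies the cells of depth $d$ with size $\widetilde{\mathcal O}(t^d)$. Finally, $t^d\le t^{h-1}=\mathcal O(\sqrt r)$ by the choice of $h$. ∎

### C. From a Region Tree to One Polynomial

**Proposition 1.** *Let a colored set $\mathcal P$ have a region tree. Suppose that $\mathcal P$ consists of pixels, or that every test of the tree satisfies $|g|\ge n^{-\mathcal O(1)}\|g\|_1$ on $\mathcal P$. Then the coloring is represented with size $\widetilde{\mathcal O}(\Delta)$.*

*Proof.* The first case reduces to the second. Given a test $g$, ask for a polynomial of degree at most $\beta$ that is at least $1$ at the pixels where $g>0$ and at most $-1$ at the others. In the original coordinates, this is a feasible linear system with $\mathcal O(1)$ unknowns and integer entries at most $n^\beta$. By Cramer's rule it has a solution of norm $n^{\mathcal O(1)}$, which we use to evaluate the test. Thus (S4) evaluates every test reliably on $\mathcal P$.

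We construct selectors $\mathcal S_j$ whose labels are the nodes of depth $j$ and a symbol $\perp$. At every point that reaches a node $v$ of depth $j$, the selector $\mathcal S_j$ will reliably output $v$. We take $\mathcal S_0$ trivial, and claim that the sizes can be taken to satisfy
$$D_j=\widetilde{\mathcal O}\big(\lambda_j(D_{j-1}+\sqrt{r_j})\big).\tag{10}$$

Apply Lemma 3 to the regions of depth $j$. Run its selector and $\mathcal S_{j-1}$ independently, and branch on the pair $(u,\pi)$ of outputs. At most $\lambda_j$ children $v\in\mathcal G$ of $\pi$ have $u(v)=u$, because all of them meet one curve. In the branch $(u,\pi)$, test membership in each of these children. Output the first one that contains the point, or $\perp$ if there is none or if $\pi=\perp$. By (S1)–(S4), the size is as in (10).

Let $z$ reach a node $v$ of depth $j$, with parent $\pi_0$. For every $u$ and every $\pi\ne\pi_0$, the weight of $(u,\pi)$ at $z$ is at most half that of $(u,\pi_0)$. By (S3), the branch taken reliably has $\pi=\pi_0$. Since siblings are disjoint, the output is reliably $v$ or $\perp$. If $v\in\mathcal G$, the branch is reliably $(u(v),\pi_0)$, and the output is reliably $v$.

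Remove $\mathcal G$ and repeat with the remaining nodes. After $\mathcal O(\log n)$ rounds no node remains. Run all rounds independently and return the first output other than $\perp$, if there is one. This defines $\mathcal S_j$ and proves (10). Solving the recursion gives $KD_j=\widetilde{\mathcal O}(\Delta)$ for all $j$.

Now, for each $j$, branch on $\mathcal S_j$. In the branch of a node $v$, use $\mathcal O(K)$ tests to output "pass" if the point lies in a child region, and the color prescribed at $v$ otherwise. Run these $J+1$ selectors independently and return the first color that appears, with an arbitrary default.

The result is a selector $(A_+,A_-)$ of size $D=\widetilde{\mathcal O}(\Delta)$ that reliably outputs $\chi$ on $\mathcal P$. Hence $\chi\,(A_+-A_-)\ge e^{-D}/2$ there. Passing to the variable $z/n$ does not increase the coefficient norm. ∎

Theorem 1 follows from Proposition 1 and Lemma 2, since $N\le Q\le2N$ for a wide blur. ∎

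## Appendix C: Proofs of Theorem 2 and Corollary 1

Fix a large $J$ and put
$$\alpha=J^{-2},\qquad\theta=J^{-4},\qquad d=n^\theta,\qquad k=\lceil n^{1/J^3}\rceil,\qquad K=k^{J^2}.$$
In exponents such as $\mathcal O(1/J)$, the constant depends only on $H$. Let $w(\ell)=\sqrt\ell$ for the walk, and $w(\ell)=n^{1-H}\ell^H$ for the Gaussian model. We use two properties.

**(P1)** With probability tending to one, $|F|\le n^2$, and for every $\ell\ge1$, on each interval of length at most $\ell$, the function $F$ is within $n^\alpha w(\ell)$ of a polynomial of degree less than $H$.

**(P2)** For integers $a<a'$, conditionally on the past up to $a$, the value $F(a')$ lies in a given interval of length $T\ge w(1)$ with probability at most $CT/w(a'-a)$.

For the walk, these follow from Hoeffding's inequality and the bound on binomial coefficients. For the Gaussian model, (P1) is Taylor's theorem. Property (P2) holds because the conditional variance is $w(a'-a)^2/(2H)$.

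### A. The Tree

For $\ell$ a power of $k$, an *$\ell$-block* is a nonempty set $(i\ell,(i+1)\ell]\cap(0,n]$ with $i$ an integer. Each block has a polynomial $p$ given by (P1). Let $\ell_j=K^{J-j}$. The root region is $[0,n]^2$. For $1\le j\le J$, the nodes of depth $j$ are the $\ell_j$-blocks, with regions
$$\{(x,y):\ x\text{ in the block},\ |y-p(x)|\le n^\alpha w(\ell_j)\}.$$

Each such region contains the graph of $F$ over its block. So the color of a pixel that enters no child region is given by the child block containing $x$ and by the sign of $y-p(x)$ for that block. A leaf contains one pixel column $a$, where we test $y>F(a)$. This is a region tree of width $2K$ with $\beta=\beta(H)$. The regions contain the required discs because $|p'|\le n^{\mathcal O(1)}$ on each block, by Markov's inequality for polynomials.

**Lemma 4.** *With probability tending to one, we may take $\lambda_j\le n^{\mathcal O(1/J^2)}K^{\max\{1-H,0\}}$ for all $j$.*

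*Proof.* Put $u=4n^\alpha k^H$. Consider a curve $Z$ of degree at most $d$, and a progression of at most $K$ columns with spacing $\ell$. A column $a$ is a *hit* if it is not contained in $Z$ and $Z$ has a point $(a,y)$ with $|y-F(a)|\le uw(\ell)$. We first bound the number of hits, for all curves at once.

In every column, cut $[-n^3,n^3]$ into disjoint segments of length at most $w(1)$, using $n^{\mathcal O(1)}$ segments. Record the segments met by $Z$, omitting the columns contained in $Z$. By elimination of one variable, each entry of the record is decided by the signs of $d^{\mathcal O(1)}$ polynomials of degree $d^{\mathcal O(1)}$ in the $\mathcal O(d^2)$ coefficients of $Z$. Any $s$ polynomials of degree $e$ in $m$ variables have at most $(Cse)^m$ sign patterns. (See [18] for both facts.) Hence there are $n^{\mathcal O(d^2)}$ records.

Fix a record and a progression. Call a column *marked* if $F(a)$ is within $uw(\ell)$ of one of its at most $d$ recorded segments. By (P2), after any marked column, the conditional expected number of later marked columns is at most
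$$m_0=Cdu\sum_{i\le K}i^{-H}.$$
Thus $\lceil2m_0\rceil$ further marks occur with conditional probability at most $1/2$. Restarting $q$ times, more than $q\lceil2m_0\rceil$ marks occur with probability at most $2^{-q}$. Take $q=\lceil Cd^2\log n\rceil$ and a union bound over records and progressions. On (P1) every hit is marked. So, with probability tending to one, every curve has at most
$$m_1=Cud^3K^{\max\{1-H,0\}}\log^2n$$
hits in every progression.

Now fix $Z$ and a block of depth $j-1$. Call an $\ell$-block inside it *close* if $Z$ has a point over that block with $|y-F(x)|\le2n^\alpha w(\ell)$. Let $M(\ell)$ be the number of close $\ell$-blocks.

Each close $\ell$-block lies in a close $k\ell$-block. Let $p$ be the polynomial of the latter. The set
$$Z\cap\{|y-p(x)|\le3n^\alpha w(k\ell)\}$$
has $\mathcal O(d^2)$ connected components [18]. Its projection to the $x$-axis therefore has $\mathcal O(d^2)$ boundary points. A close $\ell$-block in this $k\ell$-block meets the projection. It either contains a boundary point or lies inside the projection. In the second case its first column is a hit, or is one of the at most $d$ columns contained in $Z$. Hence
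$$M(\ell)\le m_1+d+Cd^2M(k\ell).$$
Iterating $J^2$ times from $M(\ell_{j-1})\le1$ gives $M(\ell_j)\le(C'd^2)^{J^2}m_1$. Every child whose region meets $Z$ is close, and the lemma follows. ∎

### B. Proof of Theorem 2

Restrict to the pixels whose column is within $W$ of a given column, and delete the nodes that none of them reaches. We show that, with probability tending to one, all these restricted trees satisfy
$$\Delta\le n^{\mathcal O(1/J)}\big(1+\sqrt{\mathcal EW/n}\big).\tag{11}$$
In addition to Lemma 4, we may always take $\lambda_j\le r_j\le2W/\ell_j+2$.

*Case $H\le1$.* At depths with $\ell_j\ge W$, both $r_j$ and $\lambda_j$ are at most $4$. At the other depths, $r_j\le4W/\ell_j$. Since $H\ge1/2$, Lemma 4 gives $\lambda_j\cdots\lambda_J\le n^{\mathcal O(1/J)}\sqrt{\ell_j}$. As $\mathcal E=n$, this proves (11).

*Case $H>1$.* Now $\lambda_1\cdots\lambda_J\le n^{\mathcal O(1/J)}$. Let $\ell_*=n/\mathcal E$, so that $\ell_*w(\ell_*)=1$. It suffices to show that
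$$r_j\le n^{\mathcal O(1/J)}(1+W/\ell_*).$$
This is clear down to the first depth $j_*$ with $\ell_{j_*}\le\ell_*$.

If $H\le2$, a region of depth $j_*$ is a parallelogram of area at most $2n^\alpha$. By Pick's theorem, its pixels are collinear or number at most $4n^\alpha+2$. In either case they lie on at most $6n^\alpha$ lines. The pixels on one line reach at most $\lambda_1\cdots\lambda_J$ nodes of any depth. This gives the bound.

If $H>2$, then $W=n$. Every surviving node of depth $j\ge j_*$ has a column with $\operatorname{dist}(F(a),\mathbb Z)\le2n^\alpha/\ell_*$. Because of the offset $U$, the expected number of such columns is at most $4n^\alpha\mathcal E$. Markov's inequality gives $r_j\le n^{2\alpha}\mathcal E$ with probability tending to one. This completes the proof of (11).

By (7), $\mathcal EW/n\le\mathcal EQ/N\le n^{-\varepsilon}Q^2$ and $1\le n^{-\varepsilon}Q$. For large $J$, (11) therefore gives $\Delta\le n^{-\varepsilon/4}Q$. Proposition 1 and Lemma 2 prove stability. The last statement of the theorem follows by using $\varepsilon/2$, since $Q\ge N$ for a wide blur. ∎

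### C. Proof of Corollary 1

Set $U=0$; neither (P1), (P2) nor Lemma 4 uses the offset. Keep the whole tree, apply it to all points of $(0,n]\times[0,n]$, and color each leaf region by the sign of $p(x)-y$. This coloring differs from that of $nS$ in area at most $n^{1+\alpha}w(1)=n^{2+\alpha-H}$.

Remove the points at which some test polynomial has modulus below $n^{-C}$. For large $C$, the removed area is at most $n^{-H}$. Proposition 1 applies to the remaining set. Since $r_j\le K^j$, Lemma 4 gives degree $n^{1/2+\mathcal O(1/J)}$. After scaling to the unit square, the area error is at most $2n^{\alpha-H}$. Take $n=\lfloor D^{2-\varepsilon'}\rfloor$ with $\varepsilon'$ small, and then $J$ large. ∎

## Appendix D: Proof of Theorem 3

**Lemma 5.** *Let $\mathcal F$ be a deterministic family of at most $\exp(n^{-\varepsilon}\mathcal E)$ images. Then $\mathbb P(\boldsymbol I\in\mathcal F)\to0$, uniformly in $\mathcal F$.*

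*Proof.* We may assume that $\varepsilon$ is small. Fix a small $x_0>0$. The probability that $F$ leaves $[2,n-1]$ on $[0,2x_0n]$ tends to zero as $n\to\infty$ and then $x_0\to0$. Outside this event, the image determines $\lfloor F(a)\rfloor$ for $a\le2x_0n$.

Take as many disjoint runs of $\ell$ consecutive columns in $(x_0n,2x_0n]$ as possible. Here $\ell=1$ if $H\le1$, and $\ell=\lceil n^{1+\varepsilon/2}/\mathcal E\rceil$ if $H>1$. There are at least $cn^{-\varepsilon/2}\mathcal E$ runs.

Call a run *undecided* if, conditionally on the past before it, no value of the vector $(\lfloor F(a)\rfloor)_{a\in\text{run}}$ has probability above $0.9$. By successive conditioning, the probability that the floors follow a given sequence while at least $q$ runs are undecided is at most $0.9^q$. By a union bound over $\mathcal F$, it suffices to show that half of the runs are undecided with probability tending to one.

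For $H\le1$, every run is undecided. Indeed, the next value involves a fair sign, or a Gaussian of conditional variance at least $1/2$.

Let $H>1$. Let $G(a)$ be the conditional mean of $F(a)$ given the past before the run, and put $u=n^{\varepsilon/2}/\ell$. In the second half of the run, the conditional standard deviation is at least $cw(\ell)\ge u$. If one of these columns has $\operatorname{dist}(G(a),\mathbb Z)\le u$, then $F(a)$ falls on each side of that integer with conditional probability at least $0.15$. The run is then undecided.

Let $Y$ be the number of such columns. Each $G(a)$ is uniform modulo one, so $\mathbb EY\asymp\ell u\to\infty$. To bound the variance, write $\psi_x(s)=(x-s)^{H-1/2}$. For distinct $x,x'\in[x_0,2x_0]$, the functions $\psi_x$ and $(\psi_{x'}-\psi_x)/(x'-x)$ are linearly independent in $L^2[0,x_0/2]$. They remain so in the limit $x'\to x$. By compactness, for integers $m,m'$ and distinct columns $a,a'$ of the run,
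$$\operatorname{Var}\big(mG(a)+m'G(a')\mid U\big)\ge c\big((m+m')^2n^2+m'^2(a-a')^2\big).$$
Summing its Fourier series, the density of $(G(a),G(a'))$ modulo one is $1+\mathcal O(e^{-c(a-a')^2})$. Hence $\operatorname{Var}Y=\mathcal O(\mathbb EY)$, and $\mathbb P(Y=0)\to0$ uniformly over the runs. Markov's inequality completes the proof. ∎

*Part (a).* An $m$-dimensional space of functions has at most $n^{2m}$ strict sign patterns on $n^2$ points [19]. By Lemma 1, a map with $m$ outputs determines at most $n^{2m}$ images. Apply Lemma 5 with $\varepsilon/2$.

*Part (b).* If $\Lambda\ge N$, then $N^2\le n^{-\varepsilon}\mathcal E$ and part (a) applies. Otherwise, divide the frame into tiles of side $T=\lceil\Lambda R\rceil$. By Lemma 1, an $e^\Lambda$-stable image has a certificate $p=\mathcal A^*\boldsymbol c$ with $\|\boldsymbol c\|_1\le e^\Lambda$ and $\chi p\ge1$. On each tile, $p$ is within $1/2$ of a fixed space of dimension $\mathcal O(\Lambda^2)$:

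- If $\sigma^2\le\Lambda R^2$, the kernels centered farther than $2T$ from the tile contribute at most $e^{-\Lambda}$. Only $\mathcal O(\Lambda^2)$ kernels remain.
- If $\sigma^2>\Lambda R^2$, then $|p|\le e^{\mathcal O(\Lambda)}$ on the complex bidisc of radius $T$ about the center of the tile. A Taylor polynomial of degree $\mathcal O(\Lambda)$ suffices.

Thus stable images show at most $n^{\mathcal O(\Lambda^2)}$ patterns on each tile.

In the models of part (b), with probability tending to one, $F$ varies by at most $n^{\varepsilon/4}T$ on every interval of length $T$. In each column of tiles, the image is then specified by the position of $\mathcal O(n^{\varepsilon/4})$ consecutive tiles and the patterns on them. It equals $1$ below these tiles and $0$ above them. The number of such stable images is at most
$$\exp\big(\mathcal O(n^{\varepsilon/4}(n/T)\Lambda^2\log n)\big)\le\exp(n^{-\varepsilon/2}\mathcal E).$$
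Lemma 5 completes the proof. ∎
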